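\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\ls}{\mathcal{L}_{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Logic programming: loops and the occurs check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recursive definition of data may be seen as a loop in the Lawvere
theory of finite terms. One may close the loop, as unification without
the occurs check does, or one may keep terms finite and unfold it. We
prove that the choice affects asymptotic complexity, even if the occurs
check is performed at no cost. Our setting is on-line computation on
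opaque data, each command being completely solved before the next is
given. We exhibit a problem for which a pure logic program over rational
terms answers $n$ commands in $O(n)$ resolution steps, whereas over finite
terms $\Theta(n\log^* n)$ steps are necessary and sufficient. For a second
problem, whose commands share variables, $O(n)$ steps again suffice over
rational terms, and the cost over finite terms lies between
$\Omega(n\log\log n/\log\log\log n)$ and $O(n\sqrt{\log n})$. Both lower
bounds also hold for pointer machines with destructive assignment,
provided that their heaps are acyclic.
\end{abstract}

\end{frontmatter}

\section{Introduction}

There are two established ways to compute with infinite data in logic
programming. The first, due to Colmerauer~\cite{Col} and central to
coinductive logic programming~\cite{SBMG}, omits the occurs check from
unification. An equation $x=f(x)$ then has a solution, a rational term,
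which is stored as a cyclic graph. The second, that of perpetual
processes~\cite{Llo} and coalgebraic logic programming~\cite{KPS}, retains
finite terms and approaches infinite data by approximation.

Komendantskaya and Power~\cite{KP} give semantics in the second tradition.
They model substitutions by maps in the Lawvere theory $\ls$ of finite
terms, and they model existential variables by a construction taken from
the semantics of local state~\cite{PP}. Their paper ends by raising the
question of recursion. They observe that recursion in data corresponds to
a loop in $\ls$, and they anticipate that identifying such loops will lead
from trees to graphs.

We ask what is gained by passing to graphs. Nothing is gained in
computability, as a graph can be encoded by a finite term. It is familiar
that the occurs check takes time to perform. Our question is whether it
costs anything to \emph{obey} it, that is, whether a program that uses
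cyclic terms can always be replaced by one that does not, with only a
constant factor more resolution steps. The difficulty appears already in
the following example.

\begin{example}\label{ex:loop}
Consider $m$ equations
\[
x_v=\mathtt{node}(d_v,\mathtt{t}(x_{f_0(v)},x_{f_1(v)},x_{f_2(v)}))
\]
where the $d_v$ are constants. They form a loop $m\longrightarrow m$ in
$\ls$, equally a finite coalgebra. Their solutions are, up to notation,
the coinductive trees~\cite{KP} of the variable-free program with clauses
$d_v\gets d_{f_0(v)},d_{f_1(v)},d_{f_2(v)}$. Suppose that a client walks
down such a tree, choosing one direction at a time and asking for the
label of each node that it reaches.

Without the occurs check, one solves the equations in $m$ steps and then
follows each move in constant time. With the occurs check, one can number
the equations and look each one up in a binary tree, at a cost of $\log m$
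per move. Or one can unfold the loop $L$ times, at a cost of $Lm$, so that
a lookup is needed only once in $L$ moves. For $m$ moves, the best choice
of $L$ costs $m\sqrt{\log m}$.
\end{example}

One can sometimes do much better than in the example. We shall describe a
family of graphs, including expanders, for which the overhead can be
reduced to the iterated logarithm $\log^* m$. The central result of this
paper is that it cannot be reduced to a constant.

We prove that for two problems. In the first, called \textsc{Lift}, the
graph is described by commands from a finite set, together with its
labels. A logic program of ten clauses over rational terms answers $n$
commands in $O(n)$ steps, whereas the optimal cost over finite terms is
$\Theta(n\log^* n)$. In the second, called \textsc{Loop}, the equations of
Example~\ref{ex:loop} are given directly, with their shared variables.
Rational terms again give $O(n)$, whereas finite terms require
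$\Omega(n\log\log n/\log\log\log n)$. Our upper bound for \textsc{Loop} is
$O(n\sqrt{\log n})$, so there we do not determine the exact cost.

The lower bounds require three assumptions: the labels are opaque data,
the computation is on-line, and no goal is left pending between commands.
In other respects the model is generous. Every unification has unit cost,
occurs check included, and the search for a refutation is free. The bounds
also hold for imperative pointer programs whose heaps are acyclic. So
adding local state does not compensate for the loss of cyclic terms, unless
the state is itself used to make cycles.

The closest earlier result is that of Pippenger~\cite{Pip}, from whom we
take the first two assumptions. He proved that strict pure Lisp can be
slower by a logarithmic factor than Lisp with assignment. Bird, Jones and
de Moor~\cite{BJM} then solved his problem in linear time by lazy
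evaluation; see~\cite{HLL} for a later account of separations of this
kind. Pippenger noted that assignment can create cycles, but his problem
does not need them. It asks that one permutation be applied to many blocks
of data, which can be done by assigning to cells that hold only data. Here
the roles are different: our fast program has no assignment, and our lower
bounds allow it. Lower bounds are also known for tasks that an interpreter
of logic programs must perform~\cite{MU,RPG}. We know of no earlier
separation in time between cyclic and acyclic heaps.

As in Chazelle's work on pointer machines~\cite{Cha}, we bound time from
below by the size of a subtree of the heap that contains all the answers.
We cut the heap into slices along a topological order, a device familiar
from Valiant's study of sparse acyclic graphs~\cite{Val}. A directed path
never returns to a slice that it has left, and a small slice cannot follow
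a random walk for long. So the computation must repeatedly start again from
higher in the heap, and the pointers that allow it to do so must follow the
walk in their turn. We show that each of these scales costs a constant per
move, and that the costs at different scales add. The two lower bounds
differ only in the number of scales.

The remaining sections are arranged as follows. In Section~\ref{sec:terms},
we define the problems and the model and state the theorems. In
Section~\ref{sec:upper}, we give the upper bounds. In
Section~\ref{sec:stores}, we reduce the lower bounds to a question about
acyclic graphs, and in Section~\ref{sec:scales}, we develop the argument by
scales. We apply it to \textsc{Lift} in Section~\ref{sec:lift} and refine
it for \textsc{Loop} in Section~\ref{sec:loop}.

\section{Finite and rational terms in logic programming}\label{sec:terms}

By a logic program we mean a finite set of definite clauses, executed by
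SLD-resolution~\cite{Llo}. A \emph{rational term} is a possibly infinite
term with finitely many distinct subterms. A program is run \emph{over
finite terms} if unification includes the occurs check, and \emph{over
rational terms} otherwise. In programs, we write variables in capitals and
use Prolog notation for lists. Logarithms are to base $2$, and $\log^*n$
is the number of applications of $\log$ needed to bring $n$ to at most $1$.

We fix an infinite set of constants, called \emph{data}, that programs may
not mention. Each datum occurs at most once in an input. In both of our
problems, the input first describes a finite set $V$ of vertices, functions
$f_0,f_1,f_2:V\longrightarrow V$, and a datum $d_v$ for each vertex. These
commands are answered by $\mathtt{ok}$. A walker is placed at the vertex
whose datum was given last, and the rest of the input consists of commands
$\mathtt{go}(c)$ with $c\in\{0,1,2\}$. Such a command moves the walker from
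$v$ to $f_c(v)$ and must be answered by $d_{f_c(v)}$.

\begin{definition}[\textsc{Lift}]\label{def:lift}
The graph of level $0$ has vertices $0,1,2$, with $f_c(v)=v+c \bmod 3$.
The input begins with some number $h$ of rounds. Round $g+1$ consists of
one command $\mathtt{split}(\mathtt{t}(s_0(v),s_1(v),s_2(v)))$ for each
vertex $v$ of level $g$, in lexicographic order, each $s_c(v)$ being a bit.
The vertices of level $g+1$ are the strings $v0$ and $v1$, and
\[
f_c(v\varepsilon)=f_c(v)\varepsilon'
\qquad\mbox{where }\varepsilon'=\varepsilon+s_c(v)\bmod 2 .
\]
The graph described is that of level $h$. Its data are given by one command
$\mathtt{label}(d_v)$ for each vertex, in lexicographic order.
\end{definition}

\begin{definition}[\textsc{Loop}]
The graph is arbitrary. There is a variable $X_v$ for each vertex, and the
input begins with one command
\[
\mathtt{def}(X_v,\mathtt{node}(d_v,\mathtt{t}(X_{f_0(v)},X_{f_1(v)},X_{f_2(v)})))
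\]
for each vertex. The variables are shared between commands, and the program
may instantiate them.
\end{definition}

We measure an input by its number of commands. Each command is a finite
term of bounded size.

\begin{definition}\label{def:impl}
An \emph{implementation} of either problem has one of the following forms,
and it must answer every input correctly.
\begin{enumerate}
\item A logic program, an initial term, and a rule for choosing
refutations. Given a command $i$ when the current term is $s$, the rule
chooses a refutation of $\mathtt{step}(s,i,S',O)$. The value computed for
$O$ is the answer, and that computed for $S'$ becomes the current term. The
\emph{cost} is the total number of resolution steps in the chosen
refutations.
\item A pointer machine. It has finitely many registers and a heap of
records with boundedly many fields. A register or field holds a pointer, a
datum or one of finitely many constants. A step allocates a record, sets or
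copies a register, reads or overwrites a field of a record to which a
register points, receives a command, or gives an answer. A variable in a
command is presented as a pointer to a record, which the machine may
overwrite. The \emph{cost} is the number of steps.
\end{enumerate}
In either case, each command is answered before the next is received, and
the choice of refutation or step may be an arbitrary function of the past.
An implementation is \emph{acyclic} if it is a logic program over finite
terms, or a pointer machine whose heap has no directed cycle between
commands.
\end{definition}

\begin{theorem}\label{thm:lift}
\textsc{Lift} is implemented by a logic program over rational terms at cost
$O(1)$ per command. Every acyclic implementation has worst-case cost
$\Omega(n\log^*n)$ on inputs of at most $n$ commands, and there is an
implementation by a logic program over finite terms with cost
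$O(n\log^*n)$.
\end{theorem}

\begin{theorem}\label{thm:loop}
\textsc{Loop} is implemented by a logic program over rational terms at cost
$O(1)$ per command. Every acyclic implementation has worst-case cost
\[
\Omega\left(\frac{n\log\log n}{\log\log\log n}\right)
\]
on inputs of at most $n$ commands, and there is an implementation by a
logic program over finite terms with cost $O(n\sqrt{\log n})$.
\end{theorem}

\section{Closing loops and unfolding them}\label{sec:upper}

\begin{proposition}\label{prop:rational}
Over rational terms, both problems can be implemented at cost $O(1)$ per
command.
\end{proposition}

\begin{proof}
For \textsc{Lift}, represent each edge by a variable, and each vertex by a
term $\mathtt{v}(I,O)$, where $I$ and $O$ are the triples of its incoming
and outgoing edges, indexed by $c$. This makes sense because each $f_c$ is
a permutation. The current term is $\mathtt{s}(Q,T,N)$, where $Q$ is a list
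of vertices that ends in the variable $T$, and $N$ is the position of the
walker. Initially, $Q$ holds the three vertices of level $0$.
{\small
\begin{verbatim}
 1. step(s([v(I,O)|Q],[v(I0,O0),v(I1,O1)|T],N), split(S),
         s(Q,T,N), ok)
      <- halve(t(0,0,0),I,I0,I1), halve(S,O,O0,O1)
 2. halve(t(A,B,C),t(U,V,W),t(U0,V0,W0),t(U1,V1,W1))
      <- cross(A,U,U0,U1), cross(B,V,V0,V1), cross(C,W,W0,W1)
 3. cross(0,p(X,Y),X,Y) <-
 4. cross(1,p(X,Y),Y,X) <-
 5. step(s([v(t(N,N,N),O)|Q],T,M), label(D), s(Q,T,N), ok)
      <- eq(N,node(D,O))
 6. eq(X,X) <-
 7. step(s(Q,T,node(E,O)), go(C), s(Q,T,node(D,P)), D)
      <- pick(C,O,node(D,P))
 8. pick(0,t(X,Y,Z),X) <-
 9. pick(1,t(X,Y,Z),Y) <-
10. pick(2,t(X,Y,Z),Z) <-
\end{verbatim}}
\noindent
Clauses 1 to 4 bind the edge from $v$ to $f_c(v)$ to a pair, whose
components are the edges into $f_c(v)0$ and $f_c(v)1$. They give these to
$v0$ and $v1$ in the order dictated by $s_c(v)$. So after each round, the
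list represents the next level. Clause 5 binds the edges into a vertex to
the node for that vertex, and Clause 7 follows an edge. For \textsc{Loop},
it suffices to add the clause
{\small
\begin{verbatim}
    step(s(Q,T,M), def(N,N), s(Q,T,N), ok) <-
\end{verbatim}}
\noindent
Every command has exactly one refutation from left to right, and its length
is bounded.\qed
\end{proof}

Only Clause 5 and the clause for $\mathtt{def}$ give rise to cycles. Over
finite terms, we replace them by unfolding. The \emph{$L$-fold unfolding}
of a graph has a node $(v,i)$ for each vertex $v$ and each layer
$0\leq i\leq L$. If $i<L$, the children of $(v,i)$ are the nodes
$(f_c(v),i+1)$.

Suppose that each edge has a variable known to both its ends. Then the
unfolding can be built over finite terms in $O(L)$ steps per vertex. Each
vertex $v$ binds the variables of its incoming edges to the list of its
nodes $(v,0),\ldots,(v,L)$, taking their children from the lists of its
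outgoing edges. A node has children only in the next layer, so the occurs
check succeeds.

\begin{proposition}\label{prop:finite}
Over finite terms, \textsc{Loop} can be implemented at cost
$O(n\sqrt{\log n})$ and \textsc{Lift} at cost $O(n\log^*n)$.
\end{proposition}

\begin{proof}
Let $m=|V|\leq n$. In each case, we build the structure on receiving the
first $\mathtt{go}$ command.

For \textsc{Loop}, name the vertices by binary strings of length
$\lceil\log m\rceil$. Store the names as reversed lists with shared tails,
which takes $O(m)$ steps in all. Put $L=\lceil\sqrt{\log m}\rceil+1$. Build
the $L$-fold unfolding, attaching to each node its datum and name, and
build a binary tree that leads from each name to the corresponding node of
layer $0$. The walker follows the unfolding, and on reaching layer $L$ it
returns to layer $0$ by means of the tree. The cost is
$O(Lm+n+n\log m/L)$.

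For \textsc{Lift}, keep the vertices of every level, with their names as
reversed lists, and give each edge of each level an additional variable
for unfolding. Observe that truncation of names commutes with each $f_c$.
Put $e_0=0$ and $e_{j+1}=\min(h,e_j+2^{e_j})$, and let $J$ be least with
$e_J=h$. Then $J\leq\log^*m+O(1)$. For $j<J$, let \emph{tier} $j$ be the
$2^{e_j}$-fold unfolding of level $h-e_j$. That level has $m/2^{e_j}$
vertices, so each tier has at most $2m$ nodes. Tier $J$ consists of the
three vertices of level $0$, whose transitions are built into the program.

Attach names to all nodes and data to those of tier $0$. For each vertex
$y$ of level $h-e_{j+1}$, build a binary tree of depth $e_{j+1}-e_j$ whose
leaves are the nodes in layer $0$ of tier $j$ for the extensions of $y$.
Attach that tree to every node for $y$ in tier $j+1$. The construction
takes $O(m)$ steps per tier.

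The walker holds one node in each tier, corresponding to the appropriate
truncation of its position, and advances all of them at each move. Once in
$2^{e_j}$ moves, its node in tier $j$ reaches the last layer. It then reads
the last $e_{j+1}-e_j\leq 2^{e_j}$ bits of the name of that node, and uses
them to descend from its node in tier $j+1$ to layer $0$ of tier $j$. So
each tier costs $O(1)$ per move on average.\qed
\end{proof}

\section{Stores and walks}\label{sec:stores}

We now turn to lower bounds. The following notion records all that we need
to know about the state of an acyclic implementation.

\begin{definition}
Fix $k\geq 2$. A \emph{store} for $V$ is a finite directed acyclic graph of
out-degree at most $k$, with a distinct sink $d_v$ for each $v\in V$. A node
\emph{sees} $v$ \emph{within} $r$ if it has a directed path of length at
most $r$ to $d_v$. For a store $H$ and a sequence $w$ of vertices,
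$\st_H(w)$ is the least number of nodes in a subtree of $H$, directed away
from its root, that contains $d_v$ for every $v$ in $w$. It is infinite if
there is no such subtree.
\end{definition}

A node sees at most $k^r$ vertices within $r$. By a \emph{segment} of an
input, we mean a non-empty sequence of consecutive $\mathtt{go}$ commands.

\begin{lemma}\label{lem:local}
For every acyclic implementation, there are constants $k$ and $c_0$ with
the following property. In a run of cost $T$, one can associate with the
start of each segment a store $H$, which depends only on the earlier
commands and has at most $c_0T$ nodes. If $w$ denotes the sequence of
vertices reached in the segment, then the sum of $\st_H(w)$ over any family
of disjoint segments is at most $c_0T$.
\end{lemma}

\begin{proof}
For a pointer machine, let $H$ consist of the records, the data, and a root
that points to the contents of the registers. Consider a record or datum of
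$H$ that enters a register for the first time during the segment. It must
have been read from a field that has not been overwritten in the segment,
belonging to a record of $H$ that has already been in a register. So the
nodes of $H$ that are ever in registers during the segment form a subtree
with the root. It contains the answers, and its size is bounded by a
constant plus the number of steps in the segment.

For a logic program, we represent terms by graphs in the usual
way~\cite{Hue}. A node is either a variable or is labelled by a symbol and
has ordered children. A \emph{congruence} is an equivalence relation under
which equivalent labelled nodes have the same label and equivalent
children. To unify some pairs of nodes is to take the quotient by the least
congruence containing them, and the occurs check ensures that the quotient
is acyclic. Each command adjoins a graph for its goal, and each resolution
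step adjoins a graph for a clause. So out-degrees are bounded, and $O(T)$
nodes are ever created. Each datum labels exactly one node. Let $H$ be the
graph at the start of the segment, and let $s$ be the node of the current
term.

Let $G$ be the disjoint union of the graphs adjoined during the segment,
with a fresh variable in the first argument of each goal. The effect of the
segment is to take the quotient of $H+G$ by the least congruence $\sim$
containing certain pairs of nodes of $G\cup\{s\}$, one of which relates $s$
to a variable of $G$. Suppose that the quotient has $\nu$ fewer nodes than
$H+G$. Let $U$ be the set of nodes of $H$ whose classes are not singletons.
Then $|U|\leq2\nu$. The set $U$ contains $s$, and it contains every answer,
as an answer is equivalent to a variable of $G$.

Let $U'$ be the set of nodes reachable from $s$ by paths within $U$. Let
$\sim'$ agree with $\sim$ on $U'\cup G$ and be equality elsewhere. If two
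labelled nodes of $U'\cup G$ are equivalent, then their corresponding
children are either equal, or distinct and equivalent under $\sim$. In the
latter case, both children lie in $U'\cup G$. So $\sim'$ is a congruence
containing the given pairs. By minimality it equals $\sim$, whence $U'=U$.
Thus $\st_H(w)\leq2\nu$. Over disjoint segments, the sum of the numbers
$\nu$ is at most the number of nodes ever created.\qed
\end{proof}

From now on, $k$ is fixed, constants may depend on $k$, and $m=3\cdot2^h$
is sufficiently large. We let $b$ be the largest power of two that is at
most $\log m$, and we put $\lambda=0.95$.

Definition~\ref{def:lift} describes iterated $2$-lifts, which Bilu and
Linial used to construct expanders~\cite{BL}. We use the following theorem
of Marcus, Spielman and Srivastava~\cite{MSS}: the edges of any $d$-regular
bipartite graph with $d\geq3$ can be given signs so that all eigenvalues of
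the signed adjacency matrix have absolute value at most $2\sqrt{d-1}$.

Let $M$ be the average of the permutation matrices of $f_0$, $f_1$ and
$f_2$, and let $\Pi$ be the orthogonal projection onto constant functions.
At level $0$, we have $M=\Pi$. In each round, choose the signs
$(-1)^{s_c(v)}$ by applying the theorem to the bipartite graph with edges
$(v,f_c(v))$ between two copies of the current level. On functions that are
even in the last bit, the new $M$ acts as the old one. On odd functions, it
acts as one third of the signed matrix. So for every $h$, we obtain an
instance of \textsc{Lift} with
\[
\|M-\Pi\|\leq2\sqrt2/3<\lambda .
\]
We fix this graph $(V,f_0,f_1,f_2)$ for the rest of the paper.

A \emph{schedule} is a sequence $\sigma_0,\ldots,\sigma_{b-1}$ of
permutations of $V$. Its \emph{random walk} $w=(v_0,\ldots,v_b)$ has $v_0$
uniform and $v_{i+1}=\sigma_i(f_{c_i}(v_i))$, where the $c_i$ are
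independent and uniform. We call the indices $i$ \emph{times}. Any product
of permutation matrices and $D$ copies of $M$ is within $\lambda^D$ of
$\Pi$ in norm, and $\lambda^D\geq1/m$ for $D\leq b$. So if $x$ and $y$ are
positions of the walk separated by $D$ random choices, in either order,
then
\begin{eqnarray}
\Pr[y=v\mid x=u]&\leq&2\lambda^D\quad\mbox{for all }u,v,\label{eq:point}\\
\Pr[x\in S\mbox{ and }y\in S]&\leq&\beta^2+\beta\lambda^D
\quad\mbox{whenever }|S|\leq\beta m.\label{eq:set}
\end{eqnarray}

\begin{lemma}\label{lem:runs}
Consider an acyclic implementation of either problem, and let $K$ and $J$
depend on $m$. Suppose that $n_0\geq m$ commands describe a graph in which
a move along any $f_c$ can be made by $O(1)$ commands, and any walk of a
given schedule by $O(b)$ commands, the data of the vertices reached being
among the answers. Suppose also that $Km/(n_0J)\rightarrow\infty$, and that
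\[
\E\,\st_H(w)\geq\alpha bJ
\]
for every store $H$ with at most $Km$ nodes, where $\alpha>0$ is constant.
Then the implementation has cost $\Omega(n_0J)$ on some input of $O(n_0)$
commands.
\end{lemma}

\begin{proof}
Follow the description by $\lceil n_0/b\rceil$ independent random segments.
Each begins with $O(b)$ random moves along the $f_c$, enough to give every
vertex probability at least $1/(2m)$. It continues with $b$ random moves
according to the schedule. Let $T$ be the cost. We may assume that
$\E T\leq n_0J$. By Lemma~\ref{lem:local} and Markov's inequality, the
store at the start of any given segment then has at most $Km$ nodes with
probability at least $1/2$. Given the earlier commands, each walk has at
least half the probability that it has as the random walk of the schedule.
So $c_0\,\E T\geq\lceil n_0/b\rceil\,\alpha bJ/4$.\qed
\end{proof}

\section{Slices and scales}\label{sec:scales}

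Define $\gamma\in(0,1)$ by $k^{4\gamma}=1/\lambda$, and put
$\rho(\ell)=\lfloor\gamma\ell/4\rfloor$. When $\gamma\ell\geq4$, we have
\begin{equation}\label{eq:rho}
\rho(\ell)\geq\gamma\ell/8,\qquad
\rho(\ell)+1\leq\gamma\ell/2,\qquad
k^{\rho(\ell)}\leq\lambda^{-\ell/8}.
\end{equation}

A \emph{slicing} of a store is a partition of its nodes into intervals,
called \emph{slices}, of some topological order. If there are $q$ slices,
a directed path changes slice at most $q-1$ times.

Let $\ell_1<\cdots<\ell_{J+1}\leq b$ be powers of two, called
\emph{scales}, with $\gamma\ell_1\geq4$ and $\ell_{j+1}\geq8\ell_j$. When
working at scale $j\leq J$, we write
\[
\ell=\ell_j,\qquad\rho=\rho(\ell_j),\qquad R=\rho(\ell_{j+1}).
\]
We divide the times $1,\ldots,b$ into consecutive \emph{blocks} of length
$\ell$, and we group the blocks into $b/(8\ell)$ consecutive \emph{windows}
of eight blocks each.

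\begin{definition}\label{def:carried}
Fix a store, a slicing, a scale and a walk.
\begin{enumerate}
\item A window is \emph{carried} by a slice if the slice contains a
directed path of at most $R$ nodes such that, for each block of the window,
some node of the path sees $v_i$ within $\rho$ for some time $i$ in that
block.
\item A window is \emph{bypassed} if it meets an interval $[i,i']$ with
$i'-i>\ell$ such that some node of the store sees both $v_i$ and $v_{i'}$
within $\gamma(i'-i)$.
\end{enumerate}
\end{definition}

Let $\T$ be a subtree that attains $\st_H(w)$. Its leaves are exactly the
$d_{v_i}$. The \emph{height} of a node of $\T$ is its distance in $\T$ to
the \emph{nearest} leaf below it. The following lemma says that windows
that are neither carried nor bypassed must mostly be paid for by nodes of
height between $\rho$ and $R$.

\begin{lemma}\label{lem:tree}
Suppose that there are $q$ slices, and that $N$ nodes of $\T$ have height
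in $(\rho,R]$. Then the number of windows that are neither carried nor
bypassed is at most
\[
(2q+1)\left(1+\frac{k|\T|}{R}\right)+\frac{6N}{\gamma\ell}.
\]
\end{lemma}

\begin{proof}
Repeatedly detach from $\T$ a lowest node that has at least $R/k$ remaining
descendants, counting itself, together with those descendants. This
partitions $\T$ into at most $1+k|\T|/R$ connected \emph{pieces}, each with
at most $R$ nodes. Call a node \emph{low} if its height is at most $\rho$.
For each low node $a$, choose a time $\tau(a)$ such that $a$ sees
$v_{\tau(a)}$ within $\rho$.

Consider a piece that contains a leaf of $\T$. Let $i^-$ and $i^+$ be the
least and greatest times $i$ for which it contains $d_{v_i}$. Its
\emph{spine} is the path in the piece from $d_{v_{i^-}}$ to $d_{v_{i^+}}$,
which ascends to an apex and then descends. Every node of the spine has
height at most $R$. List the time $i^-$, then $\tau(a)$ for each interior
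low node $a$ of the spine in order, then $i^+$. Each entry of the list
belongs to a node of the spine, and the first and last entries may belong
to the same node. A \emph{jump} is a pair of consecutive entries that
differ by more than $\ell$. We say that it \emph{meets} a window if the
interval between its entries does. We count three kinds of window.

First, consider windows that are met by jumps. Suppose that the entries of
a jump differ by $D$, and that $g$ nodes of the spine lie strictly between
their nodes. The highest node on that part of the spine sees both vertices
within $g+1+\rho$. If $g+1+\rho\leq\gamma D$, every window met by the jump
is bypassed. Otherwise $g\geq\gamma D/2$ by~(\ref{eq:rho}), and the jump
meets at most $D/(8\ell)+2\leq3D/\ell\leq6g/(\gamma\ell)$ windows. The $g$
nodes have height in $(\rho,R]$, and no node is counted for two jumps. So
at most $6N/(\gamma\ell)$ windows are met by jumps without being bypassed.

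Second, consider a window $W$ that is met by no jump, and for which some
piece has $i^-<\min W$ and $\max W<i^+$. In the list for that piece, take
the first entry greater than $\max W$, and the last entry before it that is
less than $\min W$. The entries strictly between those two lie in $W$. As
no jump meets $W$, they include a time in every block of $W$. Consider the
part of the spine from the first to the last of them. If it does not
contain the apex and does not change slice, it shows that $W$ is carried.
These parts are disjoint for different windows, and the spine changes slice
at most $2(q-1)$ times. So each piece accounts for at most $2q-1$ windows
of this kind that are not carried.

Third, let $W$ be any other window. The piece that contains the leaf for
time $\min W-1$ has $i^-<\min W$, so it must have
$\min W-1\leq i^+\leq\max W$. Each piece satisfies that for at most two
windows.\qed
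\end{proof}

The ranges $(\rho,R]$ for different scales are disjoint, which allows us to
add their contributions.

\begin{proposition}\label{prop:scales}
There is a constant $c_1$ with the following property. Let $H$ be a store
with at most $Km$ nodes, where $K\geq2$, and let $\ell_1\geq c_1\log K$.
Suppose that for each $j\leq J$, there is a slicing of $H$ into $q_j$
slices such that
\begin{enumerate}
\item $\ell_{j+1}\geq c_1Jq_j\ell_j$, and
\item for the random walk of a given schedule, each window at scale $j$ is
carried with probability at most $1/8$.
\end{enumerate}
Then $\E\,\st_H(w)\geq\gamma bJ/96$.
\end{proposition}

\begin{proof}
We may assume that $\E|\T|\leq bJ$. Fix a scale $j$, and let
$\omega=b/(8\ell)$ be the number of windows.

At most $Km\,k^{2\gamma D}=Km\lambda^{-D/2}$ ordered pairs of vertices are
seen by a common node within $\gamma D$. By~(\ref{eq:point}), the pair
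$(v_i,v_{i+D})$ is one of them with probability at most $2K\lambda^{D/2}$.
For $D>\ell$, a window meets at most $9D$ intervals $[i,i+D]$. So it is
bypassed with probability at most $18K\sum_{D>\ell}D\lambda^{D/2}$, which
is at most $1/8$ if $c_1$ is large enough. Hence the expected number of
windows that are neither carried nor bypassed is at least $3\omega/4$.

We have $\gamma\ell_{j+1}/8\leq R\leq b$. So the first term in
Lemma~\ref{lem:tree} has expectation at most
\[
3q_j\cdot\frac{2kbJ}{R}\leq\frac{48kq_jbJ}{\gamma\ell_{j+1}},
\]
which is at most $\omega/4$ if $c_1$ is large enough. It follows that
$6\,\E N/(\gamma\ell)\geq\omega/2$, that is, $\E N\geq\gamma b/96$. Summing
over $j$ gives the result.\qed
\end{proof}

\section{The lower bound for lifts}\label{sec:lift}

For \textsc{Lift}, we use the schedule in which every $\sigma_i$ is the
identity. We make the slices so small that each sees only a small fraction
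of the vertices.

\begin{proposition}\label{prop:lift}
For that schedule, every store with at most $(\log^*m)^2m$ nodes satisfies
$\E\,\st_H(w)=\Omega(b\log^*m)$.
\end{proposition}

\begin{proof}
Put $K=(\log^*m)^2$. Let $\ell_1$ be the least power of two that is at
least $\log^*m$, let $\ell_{j+1}=2^{\ell_j}$, and let $J$ be greatest with
$\ell_{J+1}\leq b$. For large $m$, we have $\ell_1\geq c_1\log K$ and
$\frac12\log^*m\leq J\leq\log^*m$. At every scale, $K\leq\ell^2$ and
$J\leq\ell$.

At scale $j$, cut the store into $q_j\leq3K\lambda^{-\ell/2}$ slices of at
most $\lambda^{\ell/2}m$ nodes each. As $\lambda^{-1/2}<2$, we have
$2^\ell\geq c_1Jq_j\ell$ for large $m$.

By~(\ref{eq:rho}), the set $S$ of vertices seen within $\rho$ from a given
slice has at most $\lambda^{3\ell/8}m$ elements. If the slice carries a
window, the walk visits $S$ in both the first and third blocks of the
window. Those visits are more than $\ell$ apart, so by~(\ref{eq:set}), this
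has probability at most $2\ell^2\lambda^{3\ell/4}$. Summing over slices, a
window is carried with probability at most $6\ell^4\lambda^{\ell/4}$, which
is at most $1/8$ for large $m$. Now apply
Proposition~\ref{prop:scales}.\qed
\end{proof}

The graph is described by $n_0$ commands, where $m\leq n_0\leq2m$. So by
Lemma~\ref{lem:runs}, every acyclic implementation has cost
$\Omega(m\log^*m)$ on some input of $O(m)$ commands. For every large $n$,
we can choose $m=3\cdot2^h=\Theta(n)$ so that this input has at most $n$
commands. Together with Propositions~\ref{prop:rational}
and~\ref{prop:finite}, that proves Theorem~\ref{thm:lift}.

\section{The lower bound refined: arbitrary loops}\label{sec:loop}

The scales of Section~\ref{sec:lift} grow exponentially because one node
may see exponentially many vertices. For lifts, that is unavoidable: in
Proposition~\ref{prop:finite}, a node of a high tier follows the walk on
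behalf of many vertices at once. We now prevent such sharing by adding
random permutations to the graph. A small slice that could follow the walk
across many edges of a random permutation would yield too short a
description of it. That style of argument is familiar from Gennaro and
Trevisan~\cite{GT}.

There are two obstacles. To recover an edge from the ends of a walk, one
must know the other edges of the walk. We therefore use a separate
permutation for each scale, and we apply it rarely. Also, the relation
between a slice and the vertices that it sees is too large to include in
the description. We therefore include only a random sample of it.

Let $\log\log m\leq K\leq(\log m)^{1/20}$. Let $\Lambda$ be the least power
of two that is at least $K^3$, put $\ell_j=\Lambda^j$, and let $J$ be
greatest with $\ell_{J+1}\leq\sqrt{\log m}$. Then
\[
J=\Theta(\log\log m/\log K)\qquad\mbox{and}\qquad J=o(K).
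\]
Given permutations $\pi_1,\ldots,\pi_J$ of $V$, define a schedule by
\[
\sigma_i=\left\{\begin{array}{ll}
\pi_j&\mbox{if }i\equiv2\ell_j\pmod{4\ell_j}\mbox{ for some }j\leq J,\\
\mathrm{id}&\mbox{otherwise.}
\end{array}\right.
\]
The $\ell_j$ are distinct powers of two, so there is at most one such $j$.

\begin{proposition}\label{prop:loop}
There are $\pi_1,\ldots,\pi_J$ such that, for this schedule, every store
with at most $Km$ nodes satisfies $\E\,\st_H(w)\geq\gamma bJ/96$.
\end{proposition}

\begin{proof}
Put $c_2=10(k+3)$ and $\delta=1/(48c_2^2K)$. Any store with at most $Km$
nodes has a slicing into $q\leq3K/\delta=O(K^2)$ slices of at most
$\delta m$ nodes each. We use that slicing at every scale. For large $m$,
we have $\Lambda\geq c_1Jq$ and $\ell_1\geq c_1\log K$. So by
Proposition~\ref{prop:scales}, it suffices to choose $\pi_j$, given
$\pi_1,\ldots,\pi_{j-1}$, so that in every such store, each window at scale
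$j$ is carried with probability at most $1/8$, whatever the later
permutations may be.

Divide each window into two \emph{halves} of four blocks. Within a half,
renumber the times as $1,\ldots,4\ell$. The moves between those times
follow the same schedule in every half. They involve none of
$\pi_{j+1},\ldots,\pi_J$, and they involve $\pi_j$ exactly once: we have
$v_{2\ell+1}=\pi_j(u)$, where $u=f_{c_{2\ell}}(v_{2\ell})$. We call $u$ the
\emph{midpoint} of the half.

\medskip\noindent\emph{Choice of $\pi_j$.}
A \emph{sketch} is a directed graph of out-degree at most $k$ on the nodes
$1,\ldots,\lfloor\delta m\rfloor$, together with a set $P$ of at most
$\delta m$ pairs, each consisting of a node and a vertex, such that no node
occurs in more than $k^\rho$ pairs. The number of sketches is at most
\[
(m+1)^{k\delta m}(m^2+1)^{\delta m}\leq m^{(k+3)\delta m}.
\]
Say that a sketch \emph{links} $x$ and $y$ if there are $(a,x)$ and
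$(a',y)$ in $P$ such that $a$ and $a'$ are joined, in one direction or the
other, by a directed path of at most $R$ nodes. It links at most
$2mk^{R+\rho}$ ordered pairs.

Let $Q$ be the set of pairs $(u,u')$ for which there are linked vertices
$x$ and $y$ with the following two properties. The schedule allows a walk
from $x$, at some time in the first block, to the midpoint $u$. It also
allows a walk from $u'$, at time $2\ell+1$, to $y$, at some time in the
fourth block. The set $Q$ does not depend on $\pi_j$. As every move is a
permutation, each linked pair accounts for at most $(\ell3^{2\ell})^2$
elements of $Q$. As $\rho$, $R$ and $\ell$ are at most $\sqrt{\log m}$, we
have $|Q|\leq m^{1.1}$.

Put $z=\lceil4(k+3)\delta m\rceil$, so that $m^{0.7}\leq z\leq m$. For a
uniformly random permutation $\pi$, the probability that $(u,\pi(u))\in Q$
for at least $z$ vertices $u$ is at most
\[
\binom{|Q|}{z}\frac{(m-z)!}{m!}
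\leq\left(\frac{e|Q|}{z}\right)^z\left(\frac em\right)^z
\leq m^{-z/2}\leq m^{-2(k+3)\delta m}.
\]
So we can choose $\pi_j$ such that, for every sketch, fewer than $z$
vertices $u$ satisfy $(u,\pi_j(u))\in Q$.

\medskip\noindent\emph{A slice serves few midpoints.}
Fix a store and a slice $A$. Say that $A$ \emph{links} $x$ and $y$ if two
nodes of $A$ that see $x$ and $y$ respectively within $\rho$ are joined, in
one direction or the other, by a directed path of at most $R$ nodes in $A$.
Say that $A$ \emph{spans} a half if it links $v_i$ and $v_{i'}$ for some
$i$ in the first block and some $i'$ in the fourth. Call a vertex $u$
\emph{heavy} if, given that the midpoint of a half is $u$, the slice spans
that half with probability at least $\lambda^{\ell/4}$. We claim that at
most $c_2\delta m$ vertices are heavy.

For heavy $u$, let $F_u$ be the set of pairs linked by $A$ that can occur
as $(v_i,v_{i'})$, with $i$ in the first block and $i'$ in the fourth, in a
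half with midpoint $u$. Take a maximal family of pairs in $F_u$ of which no
two share a vertex, and let $\mu$ be its size. The family involves at most
$2\mu$ vertices. If $A$ spans the half, one of them must occur at one of
the $2\ell$ times in the first and fourth blocks. Those times are at least
$\ell$ random choices from the midpoint. So~(\ref{eq:point}) gives
\[
\lambda^{\ell/4}\leq2\ell\cdot2\mu\cdot2\lambda^\ell,
\qquad\mbox{that is,}\qquad
\mu\geq\lambda^{-3\ell/4}/(8\ell).
\]

Form $V_0$ by including each vertex independently with probability
$\lambda^{\ell/4}$. The pairs of the family lie within $V_0$ independently,
each with probability at least $\lambda^{\ell/2}$. So the probability that
none does is at most $\exp(-\lambda^{-\ell/4}/(8\ell))\leq1/10$. Let $P$
be the set of pairs $(a,v)$ such that $a\in A$ sees $v\in V_0$ within
$\rho$. By~(\ref{eq:rho}),
$\E|P|\leq\lambda^{\ell/8}\delta m\leq\delta m/2$. By Markov's inequality,
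there is a choice of $V_0$ for which $|P|\leq\delta m$, and for which at
least half the heavy vertices $u$ have a pair of $F_u$ within $V_0$.

Number the nodes of $A$. The graph induced on $A$, padded with isolated
nodes, then forms a sketch with $P$. If $F_u$ has a pair within $V_0$, that
sketch links the pair, so $(u,\pi_j(u))\in Q$. By the choice of $\pi_j$,
fewer than $2z\leq c_2\delta m$ vertices are heavy, as claimed.

\medskip\noindent\emph{Few windows are carried.}
If $A$ carries a window, it spans both halves. The probability that it
spans a given half whose midpoint is not heavy is at most
$\lambda^{\ell/4}$. The two midpoints are separated by $4\ell$ random
choices, so by~(\ref{eq:set}), both are heavy with probability at most
$(c_2\delta)^2+\lambda^{4\ell}$. Summing over slices, a window is carried
with probability at most
\[
\frac{3K}{\delta}\left(c_2^2\delta^2+3\lambda^{\ell/4}\right)
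=\frac1{16}+O(K^2\lambda^{\ell/4}).
\]
As $\ell\geq K^3$, that is at most $1/8$ for large $m$.\qed
\end{proof}

It remains to express the schedule as an instance of \textsc{Loop}. Let
$g_0,\ldots,g_{J+2}$ be the list $f_0,f_1,f_2,\pi_1,\ldots,\pi_J$. For
$v\in V$ and $0\leq a\leq J+2$, take the equation
\[
X_{v,a}=\mathtt{node}(d_{v,a},\mathtt{t}(X_{g_a(v),0},X_{v,a+1},X_{v,0}))
\]
where $X_{v,J+3}$ means $X_{v,0}$, and put $d_v=d_{v,0}$. This takes
$n_0=(J+3)m$ commands. The permutation $g_a$ is applied by $a$ commands
$\mathtt{go}(1)$ followed by $\mathtt{go}(0)$. The schedule applies $\pi_j$
only $b/(4\ell_j)$ times, so a walk takes $O(b)$ commands.

Now take $K=(\log\log m)^2$. Then $J=\Theta(\log\log m/\log\log\log m)$,
and $Km/(n_0J)\rightarrow\infty$. By Proposition~\ref{prop:loop} and
Lemma~\ref{lem:runs}, every acyclic implementation has cost $\Omega(n_0J)$
on some input of $O(n_0)$ commands. For every large $n$, we can choose $m$
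so that $n_0=\Theta(n)$ and this input has at most $n$ commands. Together
with Propositions~\ref{prop:rational} and~\ref{prop:finite}, that proves
Theorem~\ref{thm:loop}.

Proposition~\ref{prop:loop} does not depend on how a store was built, so it
also gives a bound on space. Taking $K=(\log m)^\varepsilon$ makes
$J=\Theta(1/\varepsilon)$, which yields the following.

\begin{corollary}
For every $k$ and $t$, there is $\varepsilon>0$ such that, for all large
$m=3\cdot2^h$, there are a system of $O(m)$ equations and a schedule as
above for which every store with $\E\,\st_H(w)\leq tb$ has more than
$m(\log m)^\varepsilon$ nodes.
\end{corollary}

Thus an acyclic representation that can be traversed at constant cost per
move may have to be larger than the cyclic one by a power of $\log m$. By
Example~\ref{ex:loop}, a factor of $O(\log m)$ always suffices.

\section{Conclusions and Further Work}

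A loop in the Lawvere theory $\ls$ may be closed or unfolded, and both
procedures describe the same infinite tree. We have shown that they are not
interchangeable at constant cost. In the on-line model with opaque data of
Definition~\ref{def:impl}, some pure logic programs over rational terms
cannot be matched, to within a constant factor, by any logic program over
finite terms, or by any pointer program with an acyclic heap. So the
passage from trees to graphs anticipated in~\cite{KP} affects complexity as
well as semantics. The same results limit any discipline that forbids
cycles in pointer programs, for instance so that storage can be reclaimed
by reference counting alone.

The most immediate question is the exact cost of \textsc{Loop}. We expect
that the unfolding of Example~\ref{ex:loop} is close to optimal for random
equations. Our method cannot show that. It obtains a constant from each
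scale, and there is room for only $O(\log\log m)$ scales below $\log m$,
beyond which a lookup is cheap.

The restrictions on the model also deserve study. We used opacity of data
to identify the nodes that a computation must reach, and we do not know
whether the bounds survive if labels come from a finite alphabet. We have
not allowed arrays or an indexed database of clauses. Nor have we allowed
goals to remain pending between commands. A goal that is woken when a
variable is bound provides a link back from that variable, which the occurs
check does not see. Lazy derivations, such as those of~\cite{KPS}, do keep
goals pending, so it would be of interest to know exactly how much of the
efficiency of rational terms they can recover.

\end{document}
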